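# How few bounces are enough: Optimal travel times for the Hamiltonian and classical bouncy particle samplers on strongly log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hamiltonian bouncy particle sampler (HBPS) dominates random walk Metropolis on log-concave targets and has the bouncy particle sampler (BPS) as a limit. We determine how efficient either sampler can be made through the choice of travel times between velocity refreshments. We consider smooth potentials in dimension $d\ge4$ with Hessian between $mI$ and $LI$, and independent, identically distributed travel times that do not depend on the state. Cost is the mean number of line segments simulated per relaxation time at stationarity. With $\kappa=L/m$, the best fixed or exponential travel time has worst-case cost of order $d\sqrt\kappa$, the order of existing guarantees for the BPS. A mixture of two exponential distributions, tuned using the target's mean squared gradient, lowers this to $d+\sqrt{\kappa d}$, and no distribution does better in the worst case. If the distribution may depend only on $d$, $m$ and $L$, the optimal worst-case cost is $d\kappa^{1/4}+\sqrt{\kappa d}\log d$. All three orders are exact up to universal constants and are the same for both samplers.

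*Keywords:* Markov chain Monte Carlo, piecewise deterministic Markov process, spectral gap, condition number, velocity refreshment

## 1 Introduction

Many modern Markov chain Monte Carlo algorithms move a particle with an auxiliary velocity, which is redrawn from time to time. In the bouncy particle sampler (BPS) of Peters and de With (2012) and Bouchard-Côté et al. (2018), the particle travels in straight lines and reflects off contours of the target at random times. Chin and Nishimura (2024) replace these times with a deterministic rule driven by an inertia variable. Their Hamiltonian bouncy particle sampler (HBPS) converges to the BPS under frequent inertia refreshment.

Chin and Nishimura prove that, on a log-concave target, an iteration of the HBPS is at least as efficient as one of random walk Metropolis. Their theorem does not say how large the gain is, and it does not charge for the bounces within an iteration. They also suggest that the theoretical efficiencies of the HBPS and BPS may be closely related, and their experiments show that the travel time matters greatly. This leads us to ask how efficient the two samplers can be when bounces are counted and travel times are chosen as well as possible.

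The sharpest available guarantees concern the BPS with a constant refresh rate. The $L^2$ convergence rate of Lu and Wang (2022) corresponds to order $d\sqrt\kappa$ bounces per relaxation time, where $\kappa$ is the condition number. Lu and Luo (2026) obtain the same order, up to logarithms, for gradient queries from a cold start. In the other direction, the scaling limits of Bierkens et al. (2022) show that the log density of a standard Gaussian needs order $d$ events to decorrelate. Eberle and Lörler (2024a) show that lifts such as the BPS improve on the underlying diffusion by at most a square root. Different observables are also known to favor different refresh rates, and Chevallier et al. (2022) tune the rate by balancing them.

In this work, we find the exact worst-case cost of both samplers over smooth potentials with Hessian between $mI$ and $LI$. We allow any distribution of travel times, drawn independently of the state. Table 1 gives the results.

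| Sampler and tuning | Worst-case cost |
|---|---|
| Random walk Metropolis, best step size for the target | $d\kappa$ |
| HBPS or BPS, best fixed or exponential travel time for the target | $d\sqrt\kappa$ |
| HBPS or BPS, best distribution depending only on $d,m,L$ | $d\kappa^{1/4}+\sqrt{\kappa d}\log d$ |
| HBPS or BPS, best distribution for the target | $d+\sqrt{\kappa d}$ |

*Table 1: Line segments per relaxation time at stationarity, up to universal constants, for $d\ge4$ and $\kappa=L/m\ge1$. The upper bound in the first row is due to Andrieu et al. (2024). The second row is attained by an exponential distribution.*

The last two rows are our main contribution. The best distribution improves the order $d\sqrt\kappa$ by a factor of $\min(d,\kappa)^{1/2}$, with no change to the dynamics. Random travel times are an established remedy for resonance in Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017), but the gain here is of another kind. We show that no distribution with a bounded coefficient of variation improves on $d\sqrt\kappa$.

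We first describe the samplers and the measure of cost. We then derive the lower bounds from a family of Gaussian targets and construct distributions that attain them. We close with a discussion of the scope of the results.

## 2 Background

### 2.1 Two bounce mechanisms with a common reflection rule

Let $\pi\propto e^{-U}$ be the target. Throughout, $d\ge4$ and $U$ belongs to
$$\mathcal U=\{U\in C^\infty(\mathbb R^d): mI\preceq\nabla^2U\preceq LI\},\qquad 0<m\le L,\qquad \kappa=L/m.$$
The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

In both dynamics, the position $x$ moves with constant velocity $v$ until a bounce, at which
$$v\leftarrow v-2(v\cdot n)n,\qquad n=\nabla U(x)/|\nabla U(x)|.\tag{1}$$
The BPS dynamics bounces at rate $(v\cdot\nabla U)_+$. The HBPS dynamics carries an inertia $\iota\ge0$, keeps $h=U(x)+\iota$ constant, and bounces when $\iota$ reaches zero. It is therefore a billiard in the convex body $K_h=\{U\le h\}$, as in the reflective slice sampler of Neal (2003). Such a billiard is defined for all time from almost every initial state (Cornfeld et al., 1982, Chapter 6).

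We write $z$ for the full state, which is $(x,v)$ or $(x,v,\iota)$. Under its stationary distribution $\hat\pi$, the components $x\sim\pi$, $v\sim N(0,I)$ and the unit exponential $\iota$ are independent. Both dynamics preserve $\hat\pi$ and are reversible up to a velocity flip.

The two dynamics also have the same stationary bounce rate,
$$b=\mathbb E(v\cdot\nabla U)_+=\mathbb E(v_1)_+\,\mathbb E|\nabla U|.\tag{2}$$
For the HBPS, the billiard in $K_h$ has collision rate $\mathbb E(v_1)_+\operatorname{area}(\partial K_h)/\operatorname{vol}(K_h)$ by the mean free path formula (Chernov, 1997). The level $h$ has density proportional to $e^{-h}\operatorname{vol}(K_h)$, so (2) follows from the coarea formula.

### 2.2 Travel time distributions and the cost of sampling

Let $\nu$ be a distribution on $(0,\infty)$ with finite mean $\tau$. One iteration, which we call a *flight*, draws $T\sim\nu$ and fresh auxiliary variables independently, runs the dynamics for time $T$, and keeps the final position. A point mass gives the sampler of Chin and Nishimura. An exponential distribution gives the usual BPS with a constant refresh rate, observed at its refreshments.

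The positions form a $\pi$-reversible chain. Its Dirichlet form and spectral gap are
$$\mathcal E_\nu(f)=\tfrac12\mathbb E\{f(x_T)-f(x_0)\}^2,\qquad \operatorname{gap}(\nu,U)=\inf_f\frac{\mathcal E_\nu(f)}{\operatorname{Var}_\pi f},$$
where $z_0\sim\hat\pi$. The form is linear in $\nu$, and we extend it by linearity to finite measures. We write $\operatorname{Exp}(s)$ for the exponential distribution with *mean* $s$, and $\mathcal E_s$ for its form.

A stationary flight consists on average of $1+b\tau$ line segments, each of which requires solving for an event time. We therefore define
$$\operatorname{Cost}(\nu,U)=\frac{1+b\tau}{\operatorname{gap}(\nu,U)}.$$
The largest integrated autocorrelation time over $f\in L^2(\pi)$ is $2/\operatorname{gap}-1$. The cost thus measures the work per effective sample for the hardest observable.

## 3 Limits on efficiency from Gaussian targets with two scales

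For $1\le k<d$, consider the potential with $d-k$ soft and $k$ stiff directions,
$$U_k(x)=\frac m2\sum_{i\le d-k}x_i^2+\frac L2\sum_{i>d-k}x_i^2.$$
A flight conserves the angular momentum within each of the two blocks. This type of conservation law underlies the reducibility of the BPS without refreshment (Bouchard-Côté et al., 2018; Bierkens et al., 2022). Here it limits how much one flight, however long, can change the energy in a block.

**Theorem 3.1 (Lower bounds).** *Let $d\ge4$, and let $\nu$ be any travel time distribution with finite mean $\tau$. For both the HBPS and the BPS:*

1. $\operatorname{Cost}(\nu,U_{d-1})\gtrsim d\sqrt\kappa\;\tau/(\mathbb ET^2)^{1/2}$;
2. $\max_{1\le k<d}\operatorname{Cost}(\nu,U_k)\gtrsim d\kappa^{1/4}+\sqrt{\kappa d}\log d$;
3. $\operatorname{Cost}(\nu,U_{d-1})\gtrsim d+\sqrt{\kappa d}$.

*On $U_{d-1}$, random walk Metropolis with $N(0,\sigma^2I)$ increments has spectral gap at most $4/\{\kappa(d-1)\}$ for every $\sigma>0$.*

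The proof is in Supplement A.

Part 1 gives the bound $d\sqrt\kappa$ for fixed, exponential and uniformly jittered travel times. It also shows that the order in part 3 can be reached only if $\mathbb ET^2/\tau^2\gtrsim\min(d,\kappa)$.

The two terms in part 2 have different origins. The first arises because $U_1$ calls for a long mean travel time and $U_{d-1}$ for a short one. The second arises because the targets $U_1,U_4,U_{16},\dots$ each need flights of a different length, and these must share the total running time.

## 4 Attaining the limits by mixing short and long flights

### 4.1 A variance inequality with two time scales

The following heuristic for $U_k$, with $k\le d/2$, motivates our construction. A flight of the HBPS changes $U$ only by order one, since $U+\iota$ is conserved. A flight of duration $\sqrt{k/(md)}$ can nevertheless move energy of order $\sqrt k$ between the soft and stiff blocks. About $k$ short flights then return the stiff block to equilibrium. The soft energy fluctuates on the scale $\sqrt d$, so it should relax after about $d/k$ long flights and $d$ short ones.

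A general target has no such blocks, but an average can take the place of $k$. Define
$$G^2=\mathbb E|\nabla U|^2=\mathbb E\Delta U,\qquad r=G^2/L\le d,\qquad T_0=(md)^{-1/2}.$$
We regard $r$ as the effective number of stiff directions.

**Theorem 4.1 (Two-scale inequality).** *Let $U\in\mathcal U$ and $f\in L^2(\pi)$. For both the HBPS and the BPS,*
$$\operatorname{Var}_\pi f\lesssim d\,\mathcal E_{T_0}(f).\tag{3}$$
*If in addition $r\ge1$, $s\ge\max(1/G,\,T_0/\sqrt r)$ and $t\ge\sqrt r\,T_0$, then*
$$\operatorname{Var}_\pi f\lesssim d\,\mathcal E_s(f)+\frac dr\,\mathcal E_t(f).\tag{4}$$

The proof is in Supplement B.

Inequality (3) is a counterpart of the bound of Lu and Wang (2022), and the new assertion is (4). As in their work, we express a function as the weighted divergence of a vector field. The factor $d$ in (3) comes from the field's component normal to the contours of $U$. We assign this component to the short flights and the tangential component to the long ones.

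The difficulty is that this decomposition degenerates where $|\nabla U|$ is small. That set has small probability, but a spectral gap must also control functions concentrated on it. We handle it through a second decomposition, by frequency.

### 4.2 Optimal distributions with and without knowledge of the target

When $G$ is known, take $\nu_G=\operatorname{Exp}(T_0)$ if $r\le1$. Otherwise take
$$\nu_G=\frac r{r+1}\operatorname{Exp}(s)+\frac1{r+1}\operatorname{Exp}(t),\qquad s=\max\Big(\frac1G,\frac{T_0}{\sqrt r}\Big),\quad t=\sqrt r\,T_0.\tag{5}$$

When only $d,m,L$ are known, we spread part of the running time evenly over dyadic scales, an idea familiar from universal restart strategies (Luby et al., 1993). Put
$$\rho=\kappa^{1/4}+\sqrt{\kappa/d}\,\log d,$$
and let $D$ be the set of integer powers of two in $[\max(1/\rho,d^{-1/2}),\,2\sqrt d]$. Let $\nu_*$ be the probability distribution proportional to
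$$\mu=\operatorname{Exp}(T_0)+\rho\operatorname{Exp}(T_0/\rho)+\frac1{|D|}\sum_{\alpha\in D}\frac1\alpha\operatorname{Exp}(\alpha T_0).\tag{6}$$

**Theorem 4.2 (Matching upper bounds).** *Let $d\ge4$ and $U\in\mathcal U$. For both the HBPS and the BPS:*

1. $\operatorname{Cost}(\operatorname{Exp}(T_0),U)\lesssim d\sqrt\kappa$;
2. $\operatorname{Cost}(\nu_*,U)\lesssim d\kappa^{1/4}+\sqrt{\kappa d}\log d$;
3. $\operatorname{Cost}(\nu_G,U)\lesssim d+\sqrt{\kappa d}$.

The proof is in Supplement C.

Theorems 3.1 and 4.2 give the last three rows of Table 1. They also quantify the advantage over random walk Metropolis. The ratio of worst-case costs is of order $\sqrt\kappa$ under exponential travel times, and of order $\min(\kappa,\sqrt{\kappa d})$ under the best distribution.

## 5 Discussion

We have shown that the HBPS and BPS have the same worst-case cost under three different constraints on tuning. This supports the view of Chin and Nishimura that the two are closely related in theoretical efficiency. On the class $\mathcal U$, the worst-case cost depends polynomially on how travel times are distributed, but only through constants on which bounce mechanism is used. The class includes the preconditioned logistic regression conditional in their first application, though not the truncated Gaussian in their second.

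The proof of Theorem 3.1 uses only stationarity, the reflection rule (1) and the rate (2). With the gap defined through the Dirichlet form, it therefore also applies when the inertia is refreshed at any regular interval. Our upper bounds cover only the two ends of this family, the HBPS and the BPS.

The results have other limits. We count line segments rather than gradient evaluations, and a spectral gap does not give sharp bounds from a cold start. State-dependent travel times, such as those of the no-U-turn algorithm, are not covered. The lower bounds do not apply to different algorithms, such as the proximal sampler of Chen et al. (2026). Finally, we have not optimized the constants or tested (5) numerically.

# Supplement

## A Proof of Theorem 3.1

*Proof.* For a fixed time $T$ and a smooth $f$, the Cauchy–Schwarz inequality and stationarity give
$$\mathbb E\{f(x_T)-f(x_0)\}^2\le T\int_0^T\mathbb E\{v_u\cdot\nabla f(x_u)\}^2\,du=T^2\,\mathbb E|\nabla f|^2.\tag{7}$$
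Write $b_k$, $\operatorname{gap}_k$ and $\operatorname{Cost}_k$ for the quantities associated with $U_k$. The stiff part of $\nabla U_k$ has distribution $N(0,LI_k)$, so (2) gives $b_k\gtrsim\sqrt{kL}$.

We begin with $U_{d-1}$. Lemma A.1 applied to the stiff block, and (7) applied to $f=x_1$, give respectively
$$\operatorname{gap}_{d-1}\le\frac4{d-2}\le\frac8d,\qquad \operatorname{gap}_{d-1}\le\mathbb E\min(mT^2/2,\,2).\tag{8}$$
Multiplying these yields $\operatorname{gap}_{d-1}^2\le4m\,\mathbb ET^2/d$. Part 1 follows from $\operatorname{Cost}\ge b\tau/\operatorname{gap}$.

The first bound in (8) also gives $\operatorname{Cost}_{d-1}\ge d/8$. The second gives $\operatorname{gap}_{d-1}\le\tau\sqrt m$, and hence $\operatorname{Cost}_{d-1}\gtrsim\sqrt{\kappa d}$. This proves part 3.

For part 2, let $k\le d/2$ and apply Lemma A.1 to the soft block. Since $2(k+1)/(d-k-1)\le16k/d$,
$$\operatorname{gap}_k\le\mathbb E\min(mT^2,\,16k/d).\tag{9}$$
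In particular, $\operatorname{Cost}_1\ge1/\operatorname{gap}_1\ge\sqrt{d/m}/(4\tau)$. By (8), we also have $\operatorname{Cost}_{d-1}\gtrsim d\tau\sqrt{dL}$. The product of these two costs is $\gtrsim d^2\sqrt\kappa$, so one of them is $\gtrsim d\kappa^{1/4}$.

To obtain the logarithmic term, note that for $A,B>0$,
$$\sum_{j\ge0}2^{-j}\min(A,4^jB)\le4\sqrt{AB},$$
by summing the geometric series on each side of $4^j=A/B$. Summing over the $j\ge0$ with $4^j\le d/2$ and using (9), we get
$$\sum_j\frac1{\operatorname{Cost}_{4^j}}\lesssim\frac1{\tau\sqrt L}\,\mathbb E\sum_j2^{-j}\min(mT^2,\,16\cdot4^j/d)\le\frac{16}{\sqrt{\kappa d}}.$$
There are $\gtrsim\log d$ terms, so one of these costs is $\gtrsim\sqrt{\kappa d}\log d$. This proves part 2.

Finally, consider random walk Metropolis on $U_{d-1}$, with $\pi$ normalized and $H=\nabla^2U_{d-1}$. An increment $\sigma v$ has stationary acceptance probability
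$$\int\min\{\pi(x),\pi(x+\sigma v)\}\,dx\le\int\sqrt{\pi(x)\pi(x+\sigma v)}\,dx=e^{-\sigma^2v^\top Hv/8}.$$
The Dirichlet form of $x_1$ is therefore at most
$$\frac{\sigma^2}2\Big(1+\frac{\sigma^2L}4\Big)^{-(d-1)/2}\le\frac4{(d-1)L},$$
by Bernoulli's inequality. Dividing by $\operatorname{Var}x_1=1/m$ completes the proof. ∎

**Lemma A.1.** *Let $U(y,y')=a|y|^2/2+a'|y'|^2/2$, where $a,a'>0$, $y\in\mathbb R^\ell$ and $2\le\ell<d$. Then*
$$\operatorname{gap}(\nu,U)\le\mathbb E\min\Big\{aT^2,\ \frac{2(d-\ell+1)}{\ell-1}\Big\}.$$

*Proof.* Take $f=|y|^2$, for which
$$\operatorname{Var}f=2\ell/a^2,\qquad \mathbb Ef^2=\ell(\ell+2)/a^2,\qquad \mathbb E|\nabla f|^2=4\ell/a.$$
It suffices to bound $\frac12\mathbb E\{f(x_T)-f(x_0)\}^2/\operatorname{Var}f$ by each of the two terms for fixed $T$. The first bound is (7).

For the second, let $p$ be the velocity of $y$, and set $J=|y|^2|p|^2-(y\cdot p)^2$. Free motion adds a multiple of $p$ to $y$, and a bounce adds a multiple of $y$ to $p$. Neither changes $J$ or $|v|$. Under $\hat\pi$, we have $J/|v|^2=f\beta$, where
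$$\beta\sim\operatorname{Beta}\Big(\frac{\ell-1}2,\frac{d-\ell+1}2\Big)$$
is independent of the position. The conserved quantity $C=f\beta/\mathbb E\beta$ thus satisfies
$$\mathbb E(f-C)^2=\mathbb Ef^2\,\frac{\operatorname{Var}\beta}{(\mathbb E\beta)^2}=\frac{\ell(\ell+2)}{a^2}\cdot\frac{2(d-\ell+1)}{(\ell-1)(d+2)}\le\frac{d-\ell+1}{\ell-1}\operatorname{Var}f.$$
The increments of $f$ and $f-C$ along a flight are equal. By stationarity, $\frac12\mathbb E\{f(x_T)-f(x_0)\}^2\le2\,\mathbb E(f-C)^2$, which gives the second bound. ∎

## B Proof of Theorem 4.1

We first fix notation. Norms and inner products are those of $L^2(\pi)$ or $L^2(\hat\pi)$, and $\|\cdot\|_4$ is the $L^4$ norm. Matrices carry the Frobenius norm. Put
$$H=\nabla^2U,\qquad\delta\xi=\operatorname{div}\xi-\xi\cdot\nabla U,\qquad\mathcal L=\delta\nabla.$$

**Vector fields.** Call a smooth field $\xi$ *regular* if $\xi$, $\nabla\xi$ and $\xi\cdot\nabla U$ are square integrable. Multiplying by smooth cutoffs $\chi(x/R)$ approximates a regular field in these three norms by compactly supported ones. The integration by parts identity
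$$\|\delta\xi\|^2=\mathbb E\operatorname{tr}\{(\nabla\xi)^2\}+\mathbb E\,\xi^\top H\xi\tag{10}$$
therefore extends from compactly supported fields to regular fields.

The operator $-\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Chapter 3). Its spectrum is discrete, because the associated Schrödinger potential $|\nabla U|^2/4-\Delta U/2$ tends to infinity.

Let $\phi$ be a finite combination of eigenfunctions with $\|\mathcal L\phi\|\le1$. Approximate $\phi$ in graph norm by functions in $C_c^\infty$, and apply (10) to their gradients. This shows that $\xi=\nabla\phi$ is regular and that
$$\|\xi\|^2\le1/m,\qquad\|\nabla\xi\|\le1,\qquad\|H\xi\|^2\le L,\qquad\|\xi\cdot\nabla U\|\le\sqrt d+1.\tag{11}$$
The third bound uses $H^2\preceq LH$. The fourth uses $\xi\cdot\nabla U=\Delta\phi-\mathcal L\phi$.

**Flights.** Let $P_u$ be the semigroup of either dynamics. The operator
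$$R_s=\frac1s\int_0^\infty e^{-u/s}P_u\,du$$
is Markov and preserves $\hat\pi$. For $F\in L^2(\hat\pi)$ and $T\sim\operatorname{Exp}(s)$, stationarity gives $\langle f,F-R_sF\rangle=\mathbb E[\{f(x_T)-f(x_0)\}F(z_T)]$. Hence
$$|\langle f,F-R_sF\rangle|\le\sqrt{2\mathcal E_s(f)}\,\|F\|.\tag{12}$$

Call $(w,g)\in L^2(\hat\pi)^2$ a *generator pair* if $P_uw-w=\int_0^uP_{u'}g\,du'$ for all $u\ge0$. This property is preserved by $L^2$ limits, and by applying $R_s$ to both entries. Averaging the defining identity over $u\sim\operatorname{Exp}(s)$ gives
$$R_sg=(R_sw-w)/s.\tag{13}$$
Thus $g=(g-R_sg)-(w-R_sw)/s$, and (12) yields
$$|\langle f,g\rangle|\le\sqrt{2\mathcal E_s(f)}\,\big(\|g\|+\|w\|/s\big).\tag{14}$$

We now prove the theorem, using four lemmas established afterwards.

*Proof of Theorem 4.1.* By density, $(\operatorname{Var}f)^{1/2}$ is the supremum of $|\langle f,F\rangle|$ over finite combinations $F$ of nonconstant eigenfunctions with $\|F\|=1$. Fix such an $F$.

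For (3), write $F=\mathcal L\phi$ and apply Lemma B.1 to $\nabla\phi$ at scale $T_0$. By (11) and $1/(mT_0^2)=d$, we get $\langle f,F\rangle^2\lesssim d\,\mathcal E_{T_0}(f)$.

For (4), set
$$\mathcal A^2=d\,\mathcal E_s(f)+(d/r)\,\mathcal E_t(f).$$
We must show that $|\langle f,F\rangle|\lesssim\mathcal A$. The hypotheses say that
$$1\le r\le d,\qquad\frac1{G^2s^2}\le1,\qquad\frac1{ms^2}\le rd,\qquad\frac1{mt^2}\le\frac dr.\tag{15}$$

*Step 1: high frequencies.* Write $F=\mathcal L\phi+\mathcal L\phi'$, where $\phi$ involves the eigenvalues of $-\mathcal L$ up to $mr/512$, and $\phi'$ involves the others. Both $\mathcal L\phi$ and $\mathcal L\phi'$ have norm at most one, and
$$\|\nabla\phi'\|^2\le512/(mr)\le512\,ds^2.$$
Lemma B.1 at scale $s$, together with (11), gives $|\langle f,\mathcal L\phi'\rangle|\lesssim\mathcal A$.

*Step 2: the normal component.* From now on, $\xi=\nabla\phi$ and $q=\xi\cdot\nabla U$. Fix a smooth function $\theta_0:[0,\infty)\to[0,1]$ that is zero on $[0,1/4]$ and one on $[1/2,\infty)$. Define
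$$\theta=\theta_0(|\nabla U|/G),\qquad\eta=\theta q\,\frac{\nabla U}{|\nabla U|^2},\qquad\zeta=\xi-\eta,\qquad S=\{|\nabla U|\le G/2\}.$$
Lemma B.2, Lemma B.1 at scale $s$, and (15) give $|\langle f,\delta\eta\rangle|\lesssim\mathcal A$.

It remains to bound $\langle f,\delta\zeta\rangle$, which we do separately for the two samplers. Both arguments use the bounds of Lemmas B.3 and B.4,
$$\pi(S)\lesssim e^{-r/64},\qquad\|\xi\|_4\le e^{r/512}/\sqrt m.\tag{16}$$

*Step 3: the remainder for the HBPS.* Decompose $\zeta=(\theta\xi-\eta)+(1-\theta)\xi$. Both fields are regular, since $\nabla\theta$ is bounded. We have $|\xi\cdot\nabla\theta|\lesssim|H\xi|/G$. As $L\le G^2$, (11) implies
$$\|\delta(\theta\xi)\|+\|\delta\{(1-\theta)\xi\}\|\lesssim1.$$

The field $\theta\xi-\eta$ is orthogonal to $\nabla U$ and has length at most $|\xi|$. By Lemma B.2, $\|\delta(\theta\xi-\eta)\|^2\lesssim d/r$. Apply Lemma B.1 at scale $t$, in its form without the gradient term. With (15), this gives
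$$\langle f,\delta(\theta\xi-\eta)\rangle^2\lesssim(d/r)\,\mathcal E_t(f).$$

The field $(1-\theta)\xi$ vanishes off $S$. By (16) and (15),
$$\|(1-\theta)\xi\|^2\le\|\xi\|_4^2\,\pi(S)^{1/2}\lesssim e^{-r/256}/m\lesssim1/(mr)\le ds^2.$$
Also $\|(1-\theta)q\|^2\lesssim d$. The same form of Lemma B.1 at scale $s$ gives $\langle f,\delta\{(1-\theta)\xi\}\rangle^2\lesssim d\,\mathcal E_s(f)$. This proves (4) for the HBPS.

*Step 4: the remainder for the BPS.* Here Lemma B.1 includes the gradient of the field, which a cutoff can make too large. We therefore average along the dynamics instead.

Let $(w,g)$ be the generator pair associated with $\zeta$ by (18) below. We have $|\zeta|\le|\xi|$, and $\zeta\cdot\nabla U=(1-\theta)q$ vanishes off $S$. By (11) and Lemma B.2, $\|\nabla\zeta\|^2+\|\delta\zeta\|^2\lesssim d/r$. Combining these facts with (16) and (19), we obtain
$$\|w\|^2\le1/m,\qquad\|w\|_4\lesssim e^{r/512}/\sqrt m,\qquad\|g\|^2\lesssim d,\qquad\|g1_{S^c}\|^2\lesssim d/r.$$

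We claim that
$$\|R_sg\|^2\lesssim d/r.\tag{17}$$
Let $B=\{R_s1_S>1/r\}$. Markov's inequality gives $\hat\pi(B)\le r\pi(S)$. Off $B$, the Cauchy–Schwarz inequality for the kernel $R_s$ gives $\{R_s(g1_S)\}^2\le R_s(g^2)/r$. Hence
$$\|1_{B^c}R_sg\|\le\|g1_{S^c}\|+\|g\|/\sqrt r\lesssim\sqrt{d/r}.$$
On $B$ we use (13), Hölder's inequality, and the contraction property of $R_s$ on $L^4$:
$$\|1_BR_sg\|\le\frac2s\,\hat\pi(B)^{1/4}\|w\|_4\lesssim r^{1/4}e^{-r/512}\sqrt{rd}\lesssim\sqrt{d/r}.$$
This proves (17).

Finally,
$$\langle f,\delta\zeta\rangle=\langle f,g\rangle=\langle f,g-R_sg\rangle+\langle f,R_sg\rangle.$$
By (12), the first term has absolute value $\lesssim\sqrt{d\,\mathcal E_s(f)}$. For the second, apply (14) at scale $t$ to the pair $(R_sw,R_sg)$. By (17) and (15), its absolute value is $\lesssim\sqrt{(d/r)\,\mathcal E_t(f)}$. This proves (4) for the BPS. ∎

**Lemma B.1.** *For both samplers, every regular field $\xi$, every $f\in L^2(\pi)$ and every $s>0$,*
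$$\langle f,\delta\xi\rangle^2\lesssim\mathcal E_s(f)\Big\{\frac{\|\xi\|^2}{s^2}+\|\delta\xi\|^2+\|\xi\cdot\nabla U\|^2+\|\nabla\xi\|^2\Big\}.$$
*For the HBPS, the term $\|\nabla\xi\|^2$ can be omitted.*

*Proof.* By (14), it suffices to find a generator pair with $\mathbb E(g\mid x)=\delta\xi$ and suitable norms. Our choices follow the test functions of Lu and Wang (2022) for the BPS, and of Eberle and Lörler (2024b) for billiards.

For the BPS, take
$$w=v\cdot\xi,\qquad g=v^\top(\nabla\xi)v-2(v\cdot n)_+^2\,\xi\cdot\nabla U.\tag{18}$$
A bounce changes $w$ by $-2(v\cdot n)(\xi\cdot n)$, so $g$ is the generator applied to $w$. Speed is conserved, so from any initial state the process stays in a compact set over bounded times. Dynkin's formula then shows that $(w,g)$ is a generator pair for compactly supported $\xi$. The same holds for regular $\xi$ by approximation.

We have $\|w\|=\|\xi\|$. Given $x$, the variable $v^\top(\nabla\xi)v$ has mean $\operatorname{div}\xi$ and variance at most $2|\nabla\xi|^2$. The variable $2(v\cdot n)_+^2$ has mean $1$ and variance $5$. Therefore
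$$\mathbb E(g\mid x)=\delta\xi,\qquad\mathbb E(g^2\mid x)\lesssim(\delta\xi)^2+|\nabla\xi|^2+(\xi\cdot\nabla U)^2.\tag{19}$$
This proves the BPS case.

For the HBPS, fix $h>\min U$. The convex body $K_h$ has smooth boundary, on which $(h-U)\xi$ vanishes. The Neumann problem
$$\Delta\psi_h=\operatorname{div}\{(h-U)\xi\}=\iota\,\delta\xi+(\iota-1)\,\xi\cdot\nabla U\ \text{ in }K_h,\qquad\partial_n\psi_h=0\ \text{ on }\partial K_h$$
thus has a unique mean-zero solution. It is smooth up to the boundary and depends smoothly on $h$. It satisfies
$$\int_{K_h}|\nabla\psi_h|^2\le\int_{K_h}\iota^2|\xi|^2,\qquad\int_{K_h}|\nabla^2\psi_h|^2\le\int_{K_h}(\Delta\psi_h)^2.$$
The first bound follows by testing the equation against $\psi_h$. The second is Reilly's inequality for Neumann functions on a convex domain (see Eberle and Lörler, 2024b, Corollary 4).

Take $w=v\cdot\nabla\psi_h$ and $g=v^\top(\nabla^2\psi_h)v$, with $h=U(x)+\iota$. By the boundary condition, $w$ does not jump at a bounce. Between bounces, its time derivative is $g$. Under $\hat\pi$, the position given $h$ is uniform on $K_h$, and $\iota$ is independent of $x$. It follows that
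$$\|w\|^2\le2\|\xi\|^2,\qquad\|g\|^2\le3\,\|\iota\,\delta\xi+(\iota-1)\,\xi\cdot\nabla U\|^2\lesssim\|\delta\xi\|^2+\|\xi\cdot\nabla U\|^2.$$
Hence $(w,g)$ is a generator pair. Averaging first over $v$ and then over $\iota$ gives $\mathbb E(g\mid x)=\delta\xi$. ∎

**Lemma B.2.** *Suppose that $r\ge1$ and that $\xi$ is a smooth field satisfying (11). Then the field $\eta$ of Step 2 is regular, and*
$$\|\eta\|^2\lesssim d/G^2,\qquad\|\eta\cdot\nabla U\|^2\lesssim d,\qquad\|\nabla\eta\|^2+\|\delta\eta\|^2\lesssim d/r.$$

*Proof.* Put $N=(|\nabla U|^2+G^2)^{1/2}$. We have $\eta=q\,\Lambda(\nabla U)$, where $\Lambda(p)=\theta_0(|p|/G)\,p/|p|^2$. At $p=\nabla U$, we have $|\Lambda|\lesssim1/N$, and the Jacobian of $\Lambda$ has operator norm $\lesssim1/N^2$. The first two bounds follow from $\|q\|^2\lesssim d$ and $\eta\cdot\nabla U=\theta q$.

Since $|H|^2\le L\,\Delta U$, the chain rule gives
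$$|\nabla\eta|^2\lesssim\frac{|\nabla q|^2}{N^2}+\frac{Lq^2\Delta U}{N^4}.$$
From $|\nabla q|\le N|\nabla\xi|+|H\xi|$, (11) and $L\le G^2$, we get $\|\nabla q/N\|\le2$.

For the other term, consider $V=q^2\nabla U/N^4$. Both $V$ and every term of $\delta V$ are integrable, so $\mathbb E\,\delta V=0$ by a cutoff argument. Written out, this reads
$$\mathbb E\frac{q^2\Delta U}{N^4}=\mathbb E\Big[\frac{q^2|\nabla U|^2}{N^4}-\frac{2q\,\nabla q\cdot\nabla U}{N^4}+\frac{4q^2\,\nabla U^\top H\nabla U}{N^6}\Big].$$
The right side is at most
$$\frac{\|q\|^2}{G^2}+\frac{4\|q\|}{G^2}+\frac{4L\|q\|^2}{G^4}\lesssim\frac d{G^2}.$$
Thus $\|\nabla\eta\|^2\lesssim1+d/r\lesssim d/r$, and $\eta$ is regular. By (10), $\|\delta\eta\|^2\le\|\nabla\eta\|^2+L\|\eta\|^2\lesssim d/r$. ∎

**Lemma B.3.** *Every $U\in\mathcal U$ satisfies $\pi(|\nabla U|\le G/2)\le e^4e^{-r/64}$.*

*Proof.* We use the Prékopa–Leindler approach to concentration of Maurey (1991). A convex function with $L$-Lipschitz gradient satisfies
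$$U(x)\ge U(c)+\nabla U(c)\cdot(x-c)+\frac{|\nabla U(x)-\nabla U(c)|^2}{2L}.$$
Applying this to $x$ and $y$ with $c=(x+y)/2$ and averaging gives
$$U\Big(\frac{x+y}2\Big)\le\frac{U(x)+U(y)}2-\frac{|\nabla U(x)-\nabla U(y)|^2}{8L}.$$
Suppose that $|\nabla U(x)-\nabla U(y)|\ge a$ for all $x\in A$ and $y\in A'$. The Prékopa–Leindler inequality then yields $\pi(A)\pi(A')\le e^{-a^2/(4L)}$.

Let $M$ be a median of $|\nabla U|$. It follows that each of the events $\{|\nabla U|\ge M+a\}$ and $\{|\nabla U|\le M-a\}$ has probability at most $2e^{-a^2/(4L)}$. Integrating these tails gives $\mathbb E(|\nabla U|-M)^2\le16L$, so $M\ge G-4\sqrt L$.

If $r\ge256$, then $M\ge3G/4$, and the choice $a=G/4$ proves the claim. If $r<256$, the claimed bound exceeds one. ∎

**Lemma B.4.** *If $\phi$ is a combination of eigenfunctions of $-\mathcal L$ with eigenvalues at most $\lambda$, then $\|\nabla\phi\|_4\le e^{\lambda/m}\|\nabla\phi\|$.*

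*Proof.* Since $H\succeq mI$, the semigroup $e^{u\mathcal L}$ has two standard properties (Bakry et al., 2014, Chapters 3 and 5). It satisfies $|\nabla e^{u\mathcal L}\psi|\le e^{u\mathcal L}|\nabla\psi|$, and it is a contraction from $L^2(\pi)$ to $L^p(\pi)$ for $p\le1+e^{2mu}$.

Take $u=1/m$, which permits $p=4$. Write $\phi=e^{u\mathcal L}\psi$, with $\psi$ in the same span of eigenfunctions. Then
$$\|\nabla\phi\|_4\le\big\|e^{u\mathcal L}|\nabla\psi|\big\|_4\le\|\nabla\psi\|\le e^{\lambda/m}\|\nabla\phi\|,$$
where the last step follows from the eigenfunction expansion. ∎

## C Proof of Theorem 4.2

*Proof.* By (2), $b\le G$. Put
$$\gamma=GT_0=\sqrt{r\kappa/d}\le\sqrt\kappa.$$
Inequality (3) gives $\operatorname{Cost}(\operatorname{Exp}(T_0),U)\lesssim d(1+\gamma)$. This proves part 1, and also part 3 when $r\le1$.

When $r>1$, the distribution (5) satisfies $\mathcal E_{\nu_G}\ge\frac12(\mathcal E_s+\mathcal E_t/r)$. By (4), its gap is $\gtrsim1/d$. Its mean satisfies
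$$G\tau\le G(s+t/r)\le1+2\gamma/\sqrt r=1+2\sqrt{\kappa/d}.$$
This completes part 3.

For part 2, note that $\rho\ge1$ and $1\le|D|\lesssim\log d$. The measure $\mu$ in (6) has total mass at most $3\rho$ and first moment $3T_0$. Consequently, if $\operatorname{Var}f\le A\,\mathcal E_\mu(f)$ for all $f$, then
$$\operatorname{Cost}(\nu_*,U)\le3A(\rho+\gamma).\tag{20}$$
The claimed bound equals $d\rho$. If $\gamma\le\rho$, it follows from (20), since (3) allows $A\lesssim d$.

Suppose now that $\gamma>\rho$. As $\rho>\sqrt{\kappa/d}$, we have $r>1$, so (4) applies. We choose its two scales from the components of $\mu$, using
$$\mathcal E_{T_0/\rho}\le\mathcal E_\mu/\rho,\qquad\mathcal E_{\alpha T_0}\le\alpha|D|\,\mathcal E_\mu\quad(\alpha\in D).$$

For the long scale, choose $\alpha\in D\cap[\sqrt r,2\sqrt r]$ and $t=\alpha T_0$. Then $(d/r)\,\mathcal E_t\le2d|D|\,\mathcal E_\mu/\sqrt r$.

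For the short scale, there are two cases.

- If $\sqrt r\ge\rho$, take $s=T_0/\rho$. Then $d\,\mathcal E_s\le(d/\rho)\,\mathcal E_\mu$.
- If $\sqrt r<\rho$, the interval $[1/\sqrt r,2/\sqrt r]$ lies in the range defining $D$ and contains some $\alpha'\in D$. Take $s=\alpha'T_0$. Then $d\,\mathcal E_s\le2d|D|\,\mathcal E_\mu/\sqrt r$.

In both cases $s\ge T_0/\sqrt r$ and $s\ge T_0/\rho>1/G$, as (4) requires. We may therefore take $A\lesssim d/\rho+d\log d/\sqrt r$. Using (20) and $\gamma\le\sqrt\kappa\le\rho^2$, we conclude that
$$\operatorname{Cost}(\nu_*,U)\lesssim\frac{d\gamma}\rho+\frac{d\gamma\log d}{\sqrt r}\le d\rho+\sqrt{\kappa d}\log d\le2d\rho.\qquad∎$$
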